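# Exponential Deep ReLU Expression Rates for Data-to-QoI Maps in Bayesian PDE Inversion, Uniformly in the Observation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian inverse problems for partial differential equations (PDEs) with function space input and $K$ scalar observations. Herrmann, Schwab and Zech showed that nondegenerate Gaussian noise makes the posterior expectation of a quantity of interest (QoI) holomorphic in the data. They deduced exponential expression rates by deep ReLU neural networks, with constants depending on the noise.

We show that an infinite-dimensional prior can take over the smoothing role of the noise. Under a small ball condition with exponent $\beta$, and for almost every choice of the source term or of the sensors, networks of size $O(n^{K(1/2+1/\beta)+1})$ attain the evidence-weighted uniform error $O(e^{-n})$. The constants are the same for every additive noise law, including zero noise. The forward map and the bounded QoI need only be measurable. For quantized networks, this size is optimal up to a factor $\log n$.

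We verify the small ball condition for diffusion equations with conditioned level set priors and with bounded log-affine priors. For holomorphic forward maps and multilevel priors we also prove exponential rates with no exceptional set. This covers Darcy flow with point observations and any positive bounded source. One sample of $N$ forward solves trains the networks for all noise laws, with error $N^{-1/2}$ up to logarithms.

**Key words:** Bayesian inverse problems, small noise limit, deep ReLU neural networks, Gevrey regularity, small ball probabilities

**Subject Classification:** 41A25, 41A46, 62F15, 35R30

## 1 Introduction

When a Bayesian inverse problem has to be solved for many data sets, it is natural to approximate, once and for all, the *data-to-QoI map* $\delta\mapsto\mathbb E^{\pi^\delta}[\phi]$. It sends the data $\delta=G(u)+\eta\in\mathbb R^K$ to the posterior expectation of a QoI $\phi(u)$. Here $u$ is an uncertain PDE input, $G$ is the forward map and $\eta$ is the observation noise.

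Accurate measurements make this task difficult. Finitely many observations do not determine a function, so as the noise vanishes the posterior concentrates on an infinite-dimensional level set of $G$. When $G$ is rough, this level set has no evident structure, and the smoothing provided by the noise is gone. We prove that exponential approximation rates nevertheless persist in this limit.

### 1.1 Previous Work

Our starting point is the paper [12] of Herrmann, Schwab and Zech. For a fixed noise law $N(0,\Sigma)$ with $\Sigma>0$, and measurable $G$, they obtain the error $Ce^{-cn}$ on compact sets with ReLU neural networks (NNs) of size $O(n^{K+1})$, up to a logarithm if $K=1$. They leave the limit $\Sigma\to0$ and the analysis of training open. For Lipschitz noise densities, they obtain exponential rates with additional sinusoidal activations.

The dependence on the noise level $\sigma$ has since been studied mainly for Gaussian denoisers; see [7, 8, 16, 17]. Gao and Jiao [8] obtain size $\sigma^{-K}$, up to logarithms, for every sub-Gaussian law. Mu et al. [16] obtain a power of $1/\sigma$ governed by the dimension of the support. In [8, 17] such powers are avoided by *assuming* that the noise-free law has a density of finite smoothness which is bounded below on a cube. The resulting rates are algebraic. Noise-robust methods based on Laplace's approximation [20] concern finite-dimensional posteriors which concentrate at a nondegenerate point.

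The second moment computation in Theorem 4.1 is classical. It is that of Kaufman [15] for projections of measures and of Berman [3] for local times of Gaussian processes; see also [18]. Conditional moments given a typical projection of a high-dimensional vector were studied by Hall and Li [10]. Absolute continuity of finite-dimensional projections of randomly forced PDEs was proved in [1].

### 1.2 Contributions

Our principal result, Theorem 5.3, is an exponential expression rate which is *independent of the noise law*. It holds in two settings.

**Measurable forward maps.** Suppose that two independent prior samples produce states within distance $t$ of each other with probability at most $C\exp(-ct^{-\beta})$. Then the rate holds for almost every experimental design. In our PDE examples the sensors can be fixed in advance, and an arbitrarily small generic perturbation of the source term suffices. The perturbation is drawn once, is known exactly, and is not averaged over in the posterior. The main work is to establish the small ball condition for PDE solutions, including solutions with discontinuous level set coefficients.

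For Gaussian noise of level $0\le\sigma\le n^{-1/2}$, accuracy $e^{-n}$ is reached with size of order
$$
(\sigma+n^{-1/\beta})^{-K}\,n^{K/2+1}. \tag{1}
$$
The prior thus acts like additional noise of level $n^{-1/\beta}$. Theorem 6.1 shows that (1) is optimal for quantized NNs, up to a factor $\log n$.

**Holomorphic forward maps.** For bounded multilevel priors whose generator has nonzero mean, the rate holds for *every* design whose linearized observations are independent. The coefficients of the prior may be discrete. We verify the independence for Darcy flow with a positive source and arbitrary linearly independent sensors.

To our knowledge, these are the first exponential expression rates for nonlinear Bayesian PDE inversion with function space priors that are uniform down to zero noise.

### 1.3 Outline

Section 2 presents the setting and Section 3 the examples. Section 4 proves regularity of the data-to-QoI map, and Section 5 derives the expression rates. Section 6 treats optimality and training. Section 7 discusses the scope of the results. The appendices contain the small ball estimates and the NN constructions.

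### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $B_\lambda(x)$ for closed balls, and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product or a duality pairing. The Fourier transform of a finite measure is $\hat\mu(\xi)=\int e^{-i\xi\cdot x}\mu(dx)$. The positive constants $c,C$ may change from line to line. They never depend on the noise law or on the accuracy parameter $n$.

## 2 Bayesian Inverse Problems

### 2.1 Arbitrary Noise Laws

Let $\pi_0$ be a prior on a measurable space $X$, and let $G:X\to\mathbb R^K$ and $\phi:X\to[-1,1]$ be measurable. The data are $\delta=G(u)+\eta$, where $u\sim\pi_0$ and $\eta\sim\mathbb Q$ are independent. Here $\mathbb Q$ is any Borel probability measure on $\mathbb R^K$, for example the Dirac measure at $0$. Define
$$
\nu(B)=\pi_0(G\in B),\qquad \nu'(B)=\int_{\{G\in B\}}\phi\,d\pi_0 .
$$
In all cases treated below, we shall prove that $\hat\nu,\hat\nu'\in L^1(\mathbb R^K)$. Then $\nu*\mathbb Q$ and $\nu'*\mathbb Q$ have the continuous densities
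$$
Z(\delta)=\int e^{i\xi\cdot\delta}\,\hat{\mathbb Q}(\xi)\hat\nu(\xi)\frac{d\xi}{(2\pi)^K},\qquad
Z'(\delta)=\int e^{i\xi\cdot\delta}\,\hat{\mathbb Q}(\xi)\hat\nu'(\xi)\frac{d\xi}{(2\pi)^K}, \tag{2}
$$
and $|Z'|\le Z$. The *evidence* $Z$ is the density of the data. On the open set $\{Z>0\}$, which contains the data almost surely, the data-to-QoI map
$$
F(\delta)=\mathbb E^{\pi^\delta}[\phi]=Z'(\delta)/Z(\delta)
$$
is the unique continuous version of $\mathbb E[\phi(u)\mid\delta]$. For nondegenerate Gaussian noise this is Bayes' formula.

We measure the error of a surrogate $\tilde F$ by
$$
\mathcal E_r(\tilde F)=\sup_{\delta\in[-r,r]^K}|Z'(\delta)-Z(\delta)\tilde F(\delta)|. \tag{3}
$$
This is the supremum of $Z|F-\tilde F|$. For fixed nondegenerate Gaussian noise, it is equivalent to the uniform error used in [12].

For every noise law, $(2r)^K\mathcal E_r$ bounds the mean absolute error over data in the box. Moreover, $\mathcal E_r\le\epsilon^2$ implies $|F-\tilde F|\le\epsilon$ throughout the box, except on a set of data of probability at most $(2r)^K\epsilon$.

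### 2.2 Experimental Designs

Let the forward map depend on a *design* $\omega$, drawn from a probability space with expectation $\mathbb E_\omega$. The inverse problem is always posed for one fixed $\omega$.

**Assumption 2.1** *The map $(\omega,u)\mapsto G_\omega(u)\in\mathbb R^K$ is measurable. For all $u,u'\in X$, the random vector $\omega\mapsto G_\omega(u)-G_\omega(u')$ is Gaussian, with arbitrary mean and covariance.*

For $|\theta|=1$ and $t>0$, set
$$
d_\theta(u,u')^2=\operatorname{Var}_\omega\big(\theta\cdot(G_\omega(u)-G_\omega(u'))\big),\qquad
b(t)=\sup_{|\theta|=1}(\pi_0\otimes\pi_0)(d_\theta\le t). \tag{4}
$$
Our *small ball condition* is that, for some $0<\beta<2$,
$$
b(t)\le C\exp(-ct^{-\beta})\qquad\text{for all }t>0. \tag{5}
$$
We also consider the weaker condition
$$
b(t)=O(t^j)\quad\text{as }t\to0,\qquad\text{for every }j\in\mathbb N. \tag{6}
$$
Both express that the state varies in infinitely many directions under the prior. Neither requires continuity of $G_\omega$.

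To treat many QoIs at once, fix a real separable Hilbert space $H$ and a measurable $\Phi:X\to H$ with $\|\Phi\|_H\le1$. We admit all QoIs
$$
\phi=(h,\Phi)_H,\qquad \|h\|_H\le1. \tag{7}
$$
The vector $h$ may depend on $\omega$, but $\Phi$ may not. The choice $H=\mathbb R$ gives any single bounded measurable QoI.

## 3 Examples

### 3.1 PDE Model

Let $D\subset\mathbb R^d$ be a bounded, connected Lipschitz domain. For a coefficient $u$ bounded above and away from zero, let $q=\mathcal S(u,f)\in H_0^1(D)$ solve $-\nabla\cdot(u\nabla q)=f$. Given sensors $\ell_1,\dots,\ell_K$, put
$$
G(u)=\big(\langle\ell_i,\mathcal S(u,f)\rangle\big)_{i=1}^K .
$$

Let $(\mu_j,e_j)$ be the orthonormal eigenpairs of the Dirichlet Laplacian, and fix an integer $m>d/4$. With independent standard Gaussians $\omega_j$, the series $W=\sum_j\omega_j\mu_j^{-m}e_j$ converges almost surely in $L^2(D)$. The variance of $\langle W,v\rangle$ is $\|v\|_*^2:=\sum_j\mu_j^{-2m}\langle v,e_j\rangle^2$. By the Cauchy–Schwarz inequality,
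$$
|\langle v,w\rangle|\le\|v\|_*\,\|\Delta^mw\|_{L^2},\qquad w\in C_c^\infty(D). \tag{8}
$$

Fix any $\varepsilon>0$. We consider two families of designs, in which all functions belong to $L^2(D)$.

- **(a) Fixed sensors, generic source.** The $\ell_i$ are linearly independent, and $f=f^0+\varepsilon W$. Put $\mathcal L=\{\sum_i\theta_i\ell_i:|\theta|=1\}$.
- **(b) Fixed source, generic sensors.** Here $f\ne0$, and $\ell_i=\ell_i^0+\varepsilon W_i$ with independent copies $W_i$ of $W$. Put $\mathcal L=\{f\}$.

Both satisfy Assumption 2.1. In case (a), symmetry of the equation gives $\theta\cdot G(u)=\langle f,\mathcal S(u,\sum_i\theta_i\ell_i)\rangle$. In both cases, therefore, $d_\theta(u,u')=\varepsilon\|\mathcal S(u,\ell)-\mathcal S(u',\ell)\|_*$ for some $\ell\in\mathcal L$ depending only on $\theta$. Conditioning on $u'$ yields
$$
b(\varepsilon t)\le b_*(t):=\sup_{\ell\in\mathcal L}\ \sup_{v\in L^2(D)}\pi_0\big(\|\mathcal S(u,\ell)-v\|_*\le t\big).
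$$

### 3.2 Priors

Let $\psi\not\equiv0$ be Lipschitz, with support in $(-J,J)^d$ for some $J\in\mathbb N$. The function $\psi_{l,k}=\psi(2^l\cdot-k)$ is supported in the cube $Q_{l,k}=2^{-l}(k+(-J,J)^d)$. Let $I_l=\{k\in\mathbb Z^d:Q_{l,k}\cap D\neq\emptyset\}$. For $\gamma>0$ and a Lipschitz function $\bar g$, define
$$
g=\bar g+\sum_{l\ge0}2^{-\gamma l}\sum_{k\in I_l}y_{l,k}\psi_{l,k}. \tag{9}
$$
The $y_{l,k}$ are independent copies of a nonconstant random variable $y$ with $\mathbb Ee^{\lambda|y|}<\infty$ for all $\lambda>0$. We denote their joint law by $\mathbb P$. This admits bounded coefficients, Gaussian coefficients, and Besov coefficients with exponent greater than one.

Fix $0<s<\min\{\gamma,1\}$. Then, for every $\lambda>0$,
$$
\mathbb P\big(\|g\|_{C^s(\bar D)}>R\big)\le C_\lambda e^{-\lambda R}. \tag{10}
$$
Indeed, level $l$ has $C^s$ norm at most $C2^{-(\gamma-s)l}\max_k|y_{l,k}|$. The probability that some $|y_{l,k}|$ exceeds $(1+l)R$ is at most $C_\lambda\sum_l2^{ld}e^{-\lambda(1+l)R}$.

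#### 3.2.1 Level set priors

Let $\Theta:\mathbb R\to(0,\infty)$ be piecewise constant, with a finite set $\Gamma$ of discontinuities. Following [14], set $u=\Theta(g)$. The law of $u$ may have atoms at constant functions, which would violate (5). We therefore assume that different materials are known to be present at two locations.

Let $B_-,B_+$ be closed balls whose convex hull lies in $D$, and let $u_-\ne u_+$ be values of $\Theta$. Suppose that the event
$$
A=\{u=u_-\text{ on }B_-,\ \ u=u_+\text{ on }B_+\}
$$
has positive probability. Let $\pi_0$ be the law of $u$ given $A$.

**Proposition 3.1** *Let $d\ge2$, let $y$ have a bounded density, and let the integer translates of $\psi$ have no common zero. Assume that the functions in $\mathcal L$ are real analytic in $D$. Then (5) holds for some $\beta>0$.*

The proof is in Appendix A. The proposition applies, for example, to Gaussian $g$ built from hat functions, in design (a) with Gaussian windows centered at any $K$ distinct points.

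#### 3.2.2 Log-affine parametric priors

**Proposition 3.2** *Let $\pi_0$ be the law of $u=e^g$, and let $\mathcal L\subset L^\infty(D)$. Then (6) holds. If $y$ is bounded, then (5) holds for some $\beta>0$.*

The proof is in Appendix B.

## 4 Regularity of the Data-to-QoI Map

We aim to show that, for suitable $0<\alpha<1$ and $c>0$,
$$
\int_{\mathbb R^K}e^{c|\xi|^\alpha}\big(|\hat\nu(\xi)|+|\hat\nu'(\xi)|\big)\,d\xi<\infty. \tag{11}
$$
Since $|\hat{\mathbb Q}|\le1$, differentiating (2) then bounds all derivatives of $Z$ and $Z'$ of order $j$ by $C^{j+1}(j!)^{1/\alpha}$. Thus $F$ is a quotient of two Gevrey functions whose bounds do not depend on the noise.

### 4.1 Measurable Forward Maps

**Theorem 4.1** *Let Assumption 2.1 and (5) hold, and let $1/\alpha=1/2+1/\beta$. For almost every $\omega$, (11) holds uniformly over the QoIs (7). Under (6) in place of (5), the same is true with $e^{c|\xi|^\alpha}$ replaced by $(1+|\xi|)^j$, for every $j$.*

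**Proof.** Let $\hat\nu_\Phi(\xi)=\int\Phi\,e^{-i\xi\cdot G_\omega}d\pi_0$, which takes values in the complexification of $H$. Then $|\hat\nu'|\le\|\hat\nu_\Phi\|$ for every QoI (7). For $\xi=|\xi|\theta$ and $t>0$, Fubini's theorem gives
$$
\begin{aligned}
\mathbb E_\omega\|\hat\nu_\Phi(\xi)\|^2
&=\iint(\Phi(u),\Phi(u'))_H\ \mathbb E_\omega e^{-i\xi\cdot(G_\omega(u)-G_\omega(u'))}\,\pi_0(du)\pi_0(du')\\
&\le\iint e^{-|\xi|^2d_\theta(u,u')^2/2}\,\pi_0(du)\pi_0(du')
\ \le\ b(t)+e^{-|\xi|^2t^2/2}.
\end{aligned}
$$
Taking $\Phi=1$ gives the same bound for $\hat\nu$.

Under (5), choose $t=|\xi|^{-2/(2+\beta)}$, so that $t^{-\beta}=|\xi|^2t^2=|\xi|^\alpha$. For small $c$, the integral $\int e^{c|\xi|^\alpha}(|\hat\nu|+\|\hat\nu_\Phi\|)\,d\xi$ then has finite expectation, and so it is finite almost surely. Under (6), choose $t=|\xi|^{-1/2}$. $\square$

### 4.2 Holomorphic Forward Maps

We now fix the design and regard $G$ and $\phi$ as functions of the field $g$ in (9). Let $\mathcal U\subset C(\bar D)$ be the compact set of all fields (9) with coefficients in $[-1,1]$.

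**Assumption 4.2** *We have $|y|\le1$ and $\int\psi\ne0$. The maps $G$ and $\phi$ are real on $\mathcal U$ and extend holomorphically to a neighborhood of $\mathcal U$ in $C(\bar D;\mathbb C)$. For every $g\in\mathcal U$ there are linearly independent real functions $\kappa_1(g),\dots,\kappa_K(g)\in L^1(D)$ with $DG_i(g)v=\int_Dv\,\kappa_i(g)\,dx$.*

**Theorem 4.3** *Under Assumption 4.2, (11) holds with $1/\alpha=1+\gamma/d$.*

**Proof.** We use a single level of (9), on which $\xi\cdot G$ has many linear coefficients of order one. The resulting cancellation will outweigh the nonlinear remainder.

**Step 1. Many coefficients are active.** The maps $\kappa_i:\mathcal U\to L^1(D)$ are continuous, because $DG$ is. Hence
$$
\mathcal K=\Big\{\sum_i\theta_i\kappa_i(g):|\theta|=1,\ g\in\mathcal U\Big\}
$$
is a compact subset of $L^1(D)\setminus\{0\}$. It is uniformly integrable, and its norms are bounded below. So there is $c_0\in(0,1)$ such that each $E\in\mathcal K$ satisfies $c_0\le|E|\le1/c_0$ on a set of measure at least $c_0$.

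Write $E_{l,k}=2^{ld}\int_D\psi_{l,k}E\,dx$. Let $A_lE$ equal $E_{l,k}/\int\psi$ on each cube $Q_{l,k}\subset D$ with $k\in2J\mathbb Z^d$, and zero elsewhere. The operators $A_l$ are uniformly bounded on $L^1(D)$, and $A_lE\to E$ in $L^1$ for $E\in C_c(D)$. The convergence therefore holds uniformly on $\mathcal K$.

For large $l$, Markov's inequality gives $|A_lE-E|\le c_0/2$ outside a set of measure $c_0/2$. Thus there is $c_1>0$ such that, for all large $l$ and all $E\in\mathcal K$,
$$
c_1\le|E_{l,k}|\le1/c_1\quad\text{for at least }c_12^{ld}\text{ indices }k\in I_l. \tag{12}
$$

**Step 2. Linearization on one level.** Let $\xi=|\xi|\theta$ be large, and let $l$ be the least integer with $|\xi|2^{-(\gamma+d)l}\le c_1$. Condition on all coefficients outside level $l$, and let $g^\circ\in\mathcal U$ be the field with level $l$ removed.

For $z\in\mathbb C^{I_l}$, put $v(z)=2^{-\gamma l}\sum_kz_k\psi_{l,k}$. With $E=\sum_i\theta_i\kappa_i(g^\circ)$, we have
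$$
\xi\cdot G(g^\circ+v(z))=\xi\cdot G(g^\circ)+\sum_k\lambda_kz_k+\mathcal R(z),\qquad
\lambda_k=|\xi|2^{-(\gamma+d)l}E_{l,k}\in\mathbb R .
$$
The indices in (12) satisfy $c_1^22^{-\gamma-d}\le|\lambda_k|\le1$. If $y'$ is an independent copy of $y$ and $0<|\lambda|\le1$, then $|\mathbb Ee^{-i\lambda y}|^2=\mathbb E\cos(\lambda(y-y'))<1$. For these indices, therefore, $|\mathbb Ee^{-i\lambda_ky}|\le1-2c_2$ with a fixed $c_2>0$.

Set $\rho=1+2/c_2$. On the polydisc $\max_k|z_k|\le\rho$, we have $\|v(z)\|_\infty\le C2^{-\gamma l}$. By compactness, $G$ and $\phi$ are bounded and holomorphic within a fixed distance of $\mathcal U$. For large $l$, Cauchy's estimate gives
$$
|\mathcal R(z)|\le C|\xi|2^{-2\gamma l}\le C2^{(d-\gamma)l}.
$$
Hence $\Psi(z)=\phi(g^\circ+v(z))e^{-i\mathcal R(z)}$ is holomorphic near the polydisc and is bounded on it by $C\exp(C2^{(d-\gamma)l})$.

**Step 3. Cancellation.** Let $P(x,\zeta)=(1-x^2)/|\zeta-x|^2$ be the Poisson kernel, and let $d\zeta$ be normalized arc length on the unit circle $\mathbb T$. Applying Poisson's formula in each variable and using independence, we obtain
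$$
\mathbb E\Big[e^{-i\sum_k\lambda_ky_{l,k}}\,\Psi\big((y_{l,k})_k\big)\Big]
=\int_{\mathbb T^{I_l}}\Psi(\rho\zeta)\prod_k\big(w_k(\zeta_k)\,d\zeta_k\big),
$$
where $w_k(\zeta)=\mathbb E[e^{-i\lambda_ky}P(y/\rho,\zeta)]$.

Since $P(x,\cdot)$ is a probability density, $\|w_k\|_{L^1(\mathbb T)}\le1$ for every $k$. Also $|P(y/\rho,\zeta)-1|\le2/(\rho-1)=c_2$, so $|w_k|\le1-c_2$ for the indices in (12). Averaging over the other levels gives
$$
|\hat\nu'(\xi)|\le C\exp\big(C2^{(d-\gamma)l}\big)(1-c_2)^{c_12^{ld}}\le C\exp(-c2^{ld}).
$$
Finally, $2^{ld}\ge c|\xi|^{d/(d+\gamma)}$. The choice $\phi=1$ gives the same bound for $\hat\nu$, and (11) follows. $\square$

For the diffusion equation, let $V=W_0^{1,p}(D)$, where either $p=2$, or $D$ is of class $C^1$ and $2\le p<\infty$. If $p>d$, then $V^*$ contains the point evaluations.

**Proposition 4.4** *Let $u=e^g$ with $|y|\le1$ and $\int\psi\ne0$. Let $f\in L^\infty(D)$ be positive almost everywhere, and let $\ell_1,\dots,\ell_K\in V^*$ be linearly independent. Then Assumption 4.2 holds for every QoI given by a functional in $V^*$ applied to the solution.*

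**Proof.** For real continuous $g$, the operator $\mathcal A(g)=-\nabla\cdot(e^g\nabla\,\cdot)$ is an isomorphism from $V$ onto $W^{-1,p}(D)$. For $p=2$ this is the Lax–Milgram lemma. On $C^1$ domains it holds for all $1<p<\infty$ by [2]. Operator inversion is holomorphic, so $G$ and $\phi$ extend holomorphically.

Let $q=\mathcal A(g)^{-1}f$ and $z_i=(\mathcal A(g)^*)^{-1}\ell_i\in W_0^{1,p'}(D)$. Differentiating the equation gives $\kappa_i(g)=-e^g\nabla q\cdot\nabla z_i\in L^1(D)$.

Suppose that $\sum_i\theta_i\kappa_i(g)=0$, and put $z=\sum_i\theta_iz_i$. Testing the equation for $q$ with $|z|$ yields
$$
\int_Df|z|\,dx=\int_D\operatorname{sign}(z)\,e^g\,\nabla q\cdot\nabla z\,dx=0 .
$$
Hence $z=0$, so $\sum_i\theta_i\ell_i=0$ and $\theta=0$. $\square$

## 5 Exponential DNN Expression Rate

### 5.1 Definitions and Architecture of Deep ReLU NNs

A ReLU NN alternates affine maps with the componentwise activation $x\mapsto\max\{0,x\}$. Its *size* is the number of nonzero weights and biases, and its *depth* is the number of hidden layers. We call it *quantized* if all weights and biases belong to $\{0,\pm\frac12,\pm1,\pm2\}$. All NNs constructed below are quantized.

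### 5.2 Polynomial and Rational Approximation

Let $T_{\mathbf j}$, $\mathbf j\in\mathbb N_0^K$, be the tensor product Chebyshev polynomials.

**Lemma 5.1** *Let $n\in\mathbb N$, $r>0$ and $\Lambda\ge1$. Let $w$ be measurable, with $|w|\le1$ and $w(\xi)=0$ for $|\xi|>\Lambda$. There is a real polynomial $P(\delta)=\sum_{\|\mathbf j\|_\infty\le M}a_{\mathbf j}T_{\mathbf j}(\delta/r)$, with $M\le C(\Lambda+n)$ and $|a_{\mathbf j}|\le C\Lambda^K$, such that*
$$
\sup_{\delta\in[-r,r]^K}\Big|P(\delta)-\operatorname{Re}\int e^{i\xi\cdot\delta}w(\xi)\frac{d\xi}{(2\pi)^K}\Big|\le e^{-n}.
$$
*Here $C$ depends only on $K$ and $r$.*

**Proof.** The integral is entire in $\delta$ and bounded by $C\Lambda^Ke^{\Lambda|\operatorname{Im}\delta|}$. The bound for real $\delta$ shows that its Chebyshev coefficients are at most $C\Lambda^K$. Cauchy's estimate on the product of Bernstein ellipses with parameter $e$ also bounds them by $Ce^{C\Lambda-\|\mathbf j\|_1}$. Truncate the expansion at $M=\lceil C(\Lambda+n)\rceil$ and take real parts. $\square$

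For real numbers $x'$ and $x>0$ with $|x'|\le x$, we have
$$
\Big|Z'-Z\frac{x'}{x}\Big|=\Big|Z'-x'+\frac{x'}{x}(x-Z)\Big|\le|Z'-x'|+|Z-x|. \tag{13}
$$
In particular, if polynomials $P,P'$ approximate $Z,Z'$ within $\epsilon$ on the box, the rational function $P'/(P+2\epsilon)$ has error $\mathcal E_r\le4\epsilon$. No lower bound on $Z$ is needed.

### 5.3 Deep ReLU Approximation

The following lemma is proved in Appendix C.

**Lemma 5.2** *Let $w,w'$ both be as in Lemma 5.1, and put $L=n+\log\Lambda$. From $w,w'$ one can construct a quantized NN $\tilde F:\mathbb R^K\to[-1,1]$, of size at most $C(\Lambda+n)^KL$ and depth at most $CL^2$, such that*
$$
\mathcal E_r(\tilde F)\le C\big(e^{-n}+\|w-\hat{\mathbb Q}\hat\nu\|_{L^1}+\|w'-\hat{\mathbb Q}\hat\nu'\|_{L^1}\big).
$$
*Here $C$ depends only on $K$ and $r$.*

We can now state the principal result.

**Theorem 5.3** *Let $r>0$, and consider either of the following settings.*

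- *(i) Assumption 2.1 and (5) hold, $\omega$ lies outside the null set of Theorem 4.1, $\phi$ is as in (7), and $1/\alpha=1/2+1/\beta$.*
- *(ii) Assumption 4.2 holds, and $1/\alpha=1+\gamma/d$.*

*Then there is $C>0$ such that, for every noise law $\mathbb Q$ and every $n\in\mathbb N$, some quantized ReLU NN $\tilde F_n$ satisfies*
$$
\sup_{\delta\in[-r,r]^K}Z(\delta)\,\big|\mathbb E^{\pi^\delta}[\phi]-\tilde F_n(\delta)\big|\le Ce^{-n},
$$
$$
\operatorname{size}(\tilde F_n)\le Cn^{K/\alpha+1},\qquad \operatorname{depth}(\tilde F_n)\le Cn^2 .
$$
*In setting (i), if $\mathbb Q=N(0,\Sigma)$ with $\Sigma\ge\sigma^2I$ and $0\le\sigma\le n^{-1/2}$, the size can be bounded by $C$ times (1).*

*If (5) is weakened to (6), then for every $\tau>0$ the error $C_\tau e^{-n}$ is attained with size $C_\tau e^{\tau n}$, again uniformly in $\mathbb Q$.*

**Proof.** Apply Lemma 5.2 to the restrictions of $\hat{\mathbb Q}\hat\nu$ and $\hat{\mathbb Q}\hat\nu'$ to $|\xi|\le\Lambda$. The error is at most $C(e^{-n}+\mathcal T)$, where
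$$
\mathcal T=\int_{|\xi|>\Lambda}|\hat{\mathbb Q}|\,\big(|\hat\nu|+|\hat\nu'|\big)\,d\xi .
$$
By Theorem 4.1 or Theorem 4.3, $\mathcal T\le Ce^{-c\Lambda^\alpha}$ for every $\mathbb Q$. The choice $\Lambda=Cn^{1/\alpha}\ge n$ proves the first assertion. It also proves the second when $\sigma\le n^{-1/\beta}$.

If $n^{-1/\beta}\le\sigma\le n^{-1/2}$, take $\Lambda=4\sqrt n/\sigma\ge n$. The Gaussian factor alone gives
$$
\mathcal T\le C\sigma^{-K}e^{-\sigma^2\Lambda^2/4}\le Cn^{K/\beta}e^{-4n}\le Ce^{-n}.
$$

Under (6), we have $\mathcal T\le C_j\Lambda^{-j}$ for every $j$. Take $\Lambda=e^{n/j}$ with $j>K/\tau$. $\square$

Combining the theorem with Propositions 3.1, 3.2 and 4.4 gives the following.

**Corollary 5.4** *For the diffusion equation, under the hypotheses of the respective proposition, the following rates in terms of NN size hold uniformly over all noise laws.*

| Prior | Designs | Rate |
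|---|---|---|
| Conditioned level set (Prop. 3.1) | almost every source, or almost all sensors | exponential |
| Bounded log-affine (Prop. 3.2) | almost every source, or almost all sensors | exponential |
| Log-Gaussian or log-Besov (Prop. 3.2) | almost every source, or almost all sensors | every algebraic order |
| Bounded log-affine with $\int\psi\ne0$ (Prop. 4.4) | every positive source and all independent sensors | exponential |

As in [12], "exponential" means an error $C\exp(-c\,\mathrm{size}^{a})$ for some $a>0$. In design (a), a linear functional $\ell$ of the solution depends on $\omega$ through the source. For uniformly elliptic priors it is still a multiple of a QoI (7), since it equals $\langle f,\mathcal S(u,\ell)\rangle$.

## 6 Optimality and Training

### 6.1 A Matching Lower Bound

Let $0<\beta<2$ and $1/\alpha=1/2+1/\beta$. Give $X=[0,1]^K\times\{-1,1\}^{\mathbb N}$ the uniform prior. With independent $\omega_j\sim N(0,I_K)$, put
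$$
G_\omega(x,y)=x+\sum_{j\ge1}j^{-1/\alpha}y_j\omega_j . \tag{14}
$$
For almost every $\omega$, this series converges absolutely and $G_\omega$ is bounded. Assumption 2.1 holds, with $d_\theta^2=\sum_jj^{-2/\alpha}(y_j-y_j')^2$.

By Hoeffding's inequality, two independent sign sequences differ in at least $M/4$ of their first $M$ entries, except with probability $e^{-M/8}$. When they do, $d_\theta\ge M^{-1/\beta}$. Hence (5) holds.

**Theorem 6.1** *Consider (14), and fix a sequence $0\le\sigma_n\le n^{-1/2}$. There are $c>0$ and a QoI $\phi:X\to[-1,1]$, independent of $\omega$, with the following property. For almost every $\omega$ and all large $n$, every quantized NN with $\int_{\mathbb R^K}Z|F-\tilde F|\,d\delta\le e^{-n}$ under the noise $N(0,\sigma_n^2I)$ satisfies*
$$
\operatorname{size}(\tilde F)\ge c\,(\sigma_n+n^{-1/\beta})^{-K}\,n^{K/2+1}/\log n .
$$

This matches Theorem 5.3 up to $\log n$. Indeed, for large fixed $r$ the data leave $[-r,r]^K$ with probability at most $Ce^{-n}$, so the upper bound also controls this integral.

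**Proof. Step 1. The prior does not smooth too much.** The series in (14) has Fourier transform $\varphi_\omega(\xi)=\prod_j\cos(j^{-1/\alpha}\xi\cdot\omega_j)$.

The function $|\cos x|^{-1/2}-1$ is periodic, locally integrable, and $O(x^2)$ on $[-1,1]$. For a standard Gaussian $\zeta$, it follows that
$$
\mathbb E|\cos(t\zeta)|^{-1/2}\le1+C\min\{1,t^2\}.
$$
For $t\ge1$, this is seen by summing over periods. For $t\le1$, use also that the density of $t\zeta$ is at most $Ct^2|x|^{-3}$.

By independence, $\mathbb E_\omega|\varphi_\omega(\xi)|^{-1/2}\le\exp(C|\xi|^\alpha)$ for $|\xi|\ge1$. Markov's inequality and the Borel–Cantelli lemma now give, for almost every $\omega$,
$$
|\varphi_\omega(2\pi k)|\ge c_\omega\exp(-C|k|^\alpha)\qquad\text{for all }k\in\mathbb N^K, \tag{15}
$$
with $C$ independent of $\omega$.

**Step 2. A random QoI.** Let $\chi_k$ be independent and uniform on $[-1,1]$. Set
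$$
\phi(x,y)=c_K\sum_{k\in\mathbb N^K}\chi_k|k|^{-K-1}\cos(2\pi k\cdot x),
$$
where $c_K>0$ ensures $|\phi|\le1$. For $k\in\mathbb N^K$,
$$
\hat Z'(2\pi k)=a_k\chi_k,\qquad a_k=\tfrac12c_K|k|^{-K-1}\varphi_\omega(2\pi k)\,e^{-2\pi^2\sigma_n^2|k|^2}.
$$
Let $M=\lfloor c_1\sqrt n/(\sigma_n+n^{-1/\beta})\rfloor$, so that $M^\alpha\le c_1^\alpha n$ and $\sigma_n^2M^2\le c_1^2n$. If $c_1$ is small and $n$ is large, (15) gives $|a_k|\ge e^{-n/2}$ for all $k\in\{1,\dots,M\}^K$.

Fix an NN $\tilde F$. The function $Z\tilde F$ does not depend on $\chi$. If $\|Z'-Z\tilde F\|_{L^1}\le e^{-n}$, comparing Fourier transforms confines each of these $M^K$ variables $\chi_k$ to a fixed interval of length $2e^{-n/2}$. This has probability at most $\exp(-nM^K/2)$.

**Step 3. Counting.** We count networks as in [4]. After deleting units with zero bias and no nonzero incoming weight, a quantized NN of size at most $N$ is a labelled graph with $O(N)$ vertices and edges. For $N\ge2$, such NNs therefore realize at most $\exp(CN\log N)$ functions.

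Take $N=c\,nM^K/\log n$ with $c$ small. Since $\log M\le C\log n$, the probability that one of these NNs has error at most $e^{-n}$ is at most $\exp(-nM^K/4)$. This is summable in $n$. The Borel–Cantelli lemma proves the assertion for almost every pair $(\omega,\chi)$. By Fubini's theorem, we may fix one $\chi$ which works for almost every $\omega$. $\square$

**Remark 6.2** *The exceptional null set cannot be removed from Theorem 5.3 (i). For $\omega=0$ in (14), zero noise and $\phi=\phi(x)$, the data-to-QoI map is $\phi$ itself, which is an arbitrary bounded measurable function.*

### 6.2 Training from Forward Solves

We combine Lemma 5.2 with the Fourier cutoff estimator from density estimation [6].

**Theorem 6.3** *Consider setting (i) or (ii) of Theorem 5.3. Let $u_1,\dots,u_N$, $N\ge2$, be independent prior samples. From the values $(G(u_j),\phi(u_j))$ one can construct, for each noise law $\mathbb Q$, a quantized NN $\tilde F_{\mathbb Q}$ of size at most $C(\log N)^{K/\alpha+1}$. There is a random variable $Y_N$ such that*
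$$
\mathcal E_r(\tilde F_{\mathbb Q})\le Y_N\quad\text{for all }\mathbb Q,\qquad
\mathbb EY_N\le C(\log N)^{K/\alpha}N^{-1/2}.
$$

**Proof.** Take $n=\lceil\log N\rceil$ and $\Lambda=Cn^{1/\alpha}$, as in Theorem 5.3. Define
$$
\hat\nu_N(\xi)=\frac1N\sum_je^{-i\xi\cdot G(u_j)},\qquad
\hat\nu_N'(\xi)=\frac1N\sum_j\phi(u_j)e^{-i\xi\cdot G(u_j)}.
$$
Apply Lemma 5.2 to the restrictions of $\hat{\mathbb Q}\hat\nu_N$ and $\hat{\mathbb Q}\hat\nu_N'$ to $|\xi|\le\Lambda$. By (11) and $|\hat{\mathbb Q}|\le1$, the error is at most
$$
Y_N=Ce^{-n}+C\int_{|\xi|\le\Lambda}\big(|\hat\nu_N-\hat\nu|+|\hat\nu_N'-\hat\nu'|\big)\,d\xi .
$$
Each difference in the integrand has mean square at most $1/N$. $\square$

## 7 Conclusions and Extensions

Exponential expression rates for data-to-QoI maps do not require observation noise. In the settings considered here, the components of the input which the data leave undetermined provide enough smoothing. One NN size bound and one training sample then serve for Gaussian, non-Gaussian and vanishing noise.

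Several limitations remain. The error (3) is weighted by the evidence, and the QoIs are bounded. The constants depend on $K$ and on the design, including the perturbation amplitude $\varepsilon$. We have not optimized the exponents $\beta$ in Propositions 3.1 and 3.2. The lower bound concerns quantized NNs and the general class defined by (5), so particular PDE models may admit smaller networks. For untruncated log-Gaussian priors we have proved every algebraic rate, but not an exponential one.

## A Proof of Proposition 3.1

The idea is that an approximate solution locates the interface at many well separated places.

Fix $\ell\in\mathcal L$ and $v\in L^2(D)$. All constants below are independent of both. For large $l$, put $\lambda=2^{-N_1l}$ and $t=2^{-N_2l}$, where $N_1>(\gamma+1)/s$ and $N_2$ is chosen below. Write $q=\mathcal S(\Theta(g),\ell)$ and
$$
S=A\cap\{\|q-v\|_*\le t\}.
$$
We may assume that $S\neq\emptyset$.

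**Step 1. A local test for the material.** Let $D_0$ be the convex hull of $B_-\cup B_+$. The set $\mathcal L$ is compact in a finite-dimensional space of analytic functions and does not contain $0$. By compactness, there is $j_0\ge1$ such that $\max_{|\mathbf j|\le j_0}|\partial^{\mathbf j}\ell|\ge c$ on $D_0$.

For each $x\in D_0$, Taylor's formula and equivalence of norms on polynomials give a point $z\in B_\lambda(x)$ with $|\ell(z)|\ge c\lambda^{j_0}$. Take $\rho=c'\lambda^{j_0}\le\lambda$ with $c'$ small. Then $\ell$ has constant sign and modulus at least $c\rho$ on $B_\rho(z)$.

Fix a nonzero smooth $\chi\ge0$ supported in the unit ball. Put $\chi_x=\chi((\cdot-z)/\rho)$ and
$$
T_x(v)=\frac{\langle v,-\Delta\chi_x\rangle}{\langle\ell,\chi_x\rangle}.
$$
If $u$ equals a constant $u_0$ on $B_{2\lambda}(x)$, the PDE gives $T_x(q)=1/u_0$. The denominator has modulus at least $c\rho^{d+1}$. Hence (8) gives, on $S$,
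$$
|T_x(q)-T_x(v)|\le Ct\rho^{-(2m+d+3)}.
$$
Let $\vartheta$ be the least distance between reciprocals of distinct values of $\Theta$. Choose $N_2>N_1j_0(2m+d+3)$, so that the last bound is below $\vartheta/2$ for large $l$.

Call $x$ *marked* if $|T_x(v)-1/u_-|<\vartheta/2$. This property does not depend on $g$. On $S$, if $u$ is constant on $B_{2\lambda}(x)$, then $x$ is marked exactly when that constant is $u_-$.

**Step 2. Locating the interface.** Since $d\ge2$, there are $M\ge c2^l$ parallel segments joining the concentric half-size balls of $B_-$ and $B_+$, at mutual distance at least $2J\sqrt d\,2^{-l}$. Because $S\ne\emptyset$, each segment starts at a marked point and ends at an unmarked point.

The $i$th segment therefore contains a marked point $x_i$ within distance $\lambda$ of an unmarked point. The $x_i$ are deterministic. On $S$, the coefficient $u$ cannot be constant on $B_{3\lambda}(x_i)$, so $g$ takes a value in $\Gamma$ there. If also $\|g\|_{C^s}\le2^l$, then
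$$
\operatorname{dist}(g(x_i),\Gamma)\le2^l(3\lambda)^s,\qquad i=1,\dots,M. \tag{16}
$$

**Step 3. The probability estimate.** By continuity and periodicity, $\max_k|\psi(x-k)|\ge c$ for all $x$. Choose $k_i$ with $|\psi_{l,k_i}(x_i)|\ge c$. By the separation of the segments, $\psi_{l,k_i}(x_j)=0$ for $j\ne i$.

Condition on all coefficients except the $y_{l,k_i}$. The $M$ events in (16) are then independent. Since $y$ has a bounded density, each has probability at most $C2^{(\gamma+1)l}\lambda^s$, which is at most $1/2$ for large $l$. With (10), we obtain
$$
\mathbb P(S)\le2^{-M}+Ce^{-2^l}\le C\exp(-c2^l).
$$
Dividing by $\mathbb P(A)$ gives $b_*(2^{-N_2l})\le C\exp(-c2^l)$. Monotonicity of $b_*$ proves (5) with $\beta=1/N_2$. $\square$

## B Proof of Proposition 3.2

Once its solution is given, the PDE is linear in the coefficient. This observation underlies the stability estimates of [5, 19]. We use it to constrain many coefficients in (9).

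Fix $\ell\in\mathcal L$ and $v\in L^2(D)$. All constants are again independent of both. For large $l$, define $R$ by $e^{3R/s}=2^{l/4}$, and put $t=2^{-N_2l}$ with $N_2$ chosen below. Let $S$ be the event
$$
\|g\|_{C^s}\le R,\qquad\|\mathcal S(e^g,\ell)-v\|_*\le t .
$$
On $S$, the solutions have $H^1$ norm at most $Ce^R$. Assume that $S\ne\emptyset$, and fix one of its fields $g^\circ$. Let $q^\circ=\mathcal S(e^{g^\circ},\ell)$ and $E=\nabla q^\circ$.

**Step 1. A ball on which $E$ is nearly constant.** We use the following interior estimate [9, Theorems 8.17 and 8.32, Corollary 8.36]. If $1/2\le a\le2$, $[a]_{C^s}\le1$, and $-\nabla\cdot(a\nabla q)=f$ weakly in $B_1$, then
$$
\|q\|_{C^{1,s}(B_{1/2})}\le C\big(\|q\|_{L^2(B_1)}+\|f\|_{L^\infty(B_1)}\big).
$$

By compactness of $\mathcal L$, there is $D_0\Subset D$ such that each $\ell\in\mathcal L$ admits $w\in C_c^\infty(D_0)$ with $\langle\ell,w\rangle\ge c\|\nabla w\|_{L^1}>0$. Testing the PDE with $w$ gives a point $x_0\in D_0$ with $|E(x_0)|\ge ce^{-R}$.

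Divide the PDE by $e^{g^\circ(x_0)}$, and rescale a ball of radius $cR^{-1/s}$ about $x_0$. The interior estimate gives $[E]_{C^s}\le Ce^{2R}$ on the half-size ball.

Let $\epsilon_0>0$ be a small constant, depending only on $\psi$ and fixed in Step 3. There is then a ball $B$ about $x_0$, of radius $ce^{-3R/s}=c2^{-l/4}$, on which
$$
|E-E(x_0)|\le\epsilon_0|E(x_0)|.
$$
For large $l$, every field in $S$ oscillates by at most $\epsilon_0$ on $B$. Moreover, $B$ contains at least $2^{l/2}$ disjoint cubes $Q_{l,k}$. Denote their index set by $I$.

**Step 2. One constraint per cube.** The map $w\mapsto\int\psi\nabla w$ sends $C_c^\infty((-J,J)^d)$ onto $\mathbb R^d$. Otherwise a directional derivative of $\psi$ would vanish identically, which is impossible. Using a fixed linear right inverse, choose $w$ with $\int\psi\nabla w=E(x_0)/|E(x_0)|$. Put $w_k=w(2^l\cdot-k)$ for $k\in I$.

For a field $g$ in $S$ with solution $q$,
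$$
\int e^gE\cdot\nabla w_k\,dx-\langle\ell,w_k\rangle=\int e^g\,\nabla(q^\circ-q)\cdot\nabla w_k\,dx .
$$
On the right, replace $e^g$ by its mollification at scale $\tau=2^{-N_1l}$. This changes the integral by at most $CRe^{2R}\tau^s2^l\le C2^{2l}\tau^s$. Integration by parts and (8) bound the new integral by $Ct\,2^l(2^l/\tau)^{2m+2}$. Choosing first $N_1$ and then $N_2$ large, we obtain
$$
\Big|\int e^gE\cdot\nabla w_k\,dx-\langle\ell,w_k\rangle\Big|\le2^{-(\gamma+d)l},\qquad k\in I. \tag{17}
$$

**Step 3. The constraints determine the coefficients.** Let $g,\tilde g$ be fields in $S$ whose coefficients differ only at the indices $(l,k)$ with $k\in I$. On $Q_{l,k}$,
$$
e^g-e^{\tilde g}=2^{-\gamma l}(y_{l,k}-\tilde y_{l,k})\,\psi_{l,k}\,\bar u,\qquad
\bar u=\int_0^1e^{\tilde g+\lambda(g-\tilde g)}d\lambda\ge e^{-R}.
$$
On $B$, the vector $\bar uE$ differs from its value at $x_0$ by a relative error of at most $C\epsilon_0$. For $\epsilon_0$ small, the choice of $w$ therefore gives
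$$
\Big|\int\psi_{l,k}\,\bar u\,E\cdot\nabla w_k\,dx\Big|\ge\tfrac12\bar u(x_0)|E(x_0)|\,2^{(1-d)l}\ge ce^{-2R}2^{(1-d)l}.
$$
Subtracting the two instances of (17) yields $|y_{l,k}-\tilde y_{l,k}|\le Ce^{2R}2^{-l}\le C2^{-l/2}$.

Given the other coefficients, $S$ thus confines each $y_{l,k}$, $k\in I$, to an interval of length $C2^{-l/2}$. Since $y$ is nonconstant, all sufficiently short intervals have probability at most $1-c$. Hence $\mathbb P(S)\le\exp(-c2^{l/2})$.

Recall that $R$ is proportional to $l$. By monotonicity, for all small $t$,
$$
b_*(t)\le\exp\big(-ct^{-1/(2N_2)}\big)+\mathbb P\big(\|g\|_{C^s}>c\log(1/t)\big).
$$
By (10), the last term is $O(t^j)$ for every $j$. If $y$ is bounded, it vanishes for small $t$. $\square$

## C Proof of Lemma 5.2

We use Yarotsky's multiplication [21], Chebyshev emulation as in [11], and Goldschmidt's division iteration [13]. After enlarging $r$, we may assume that it is a power of two.

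**Step 1. Quantized building blocks.** Identities, sums, maxima and minima are realized exactly by quantized NNs. Multiplication by $2^{\pm j}$ has size $O(j)$. Horner's scheme on binary digits realizes $x\mapsto ax$, for $|a|\le2^j$ and $|x|\le2$, with error $2^{-j}$ and size $O(j)$.

Let $\varpi$ be the tent map on $[0,1]$. By [21, Proposition 2],
$$
\Big|x^2-x+\sum_{i=1}^j4^{-i}\varpi^{\circ i}(x)\Big|\le4^{-j-1}.
$$
The approximant equals $4^{-j}x_j$, where $x_0=x$ and $x_i=4x_{i-1}-\varpi^{\circ i}(x)$. It is therefore realized by a quantized NN of size $O(j)$. Polarization gives products on $[-4,4]^2$ with error $2^{-j}$, and with size and depth $O(j)$.

We take $j=\lceil C_*L\rceil$ throughout, where $C_*=C_*(K,r)$ is large.

**Step 2. The polynomials.** Let $P,P'$ be given by Lemma 5.1 for $w,w'$, with a common degree bound $M\le C(\Lambda+n)$. Note that $\log M\le CL$.

In each variable, compute $T_0,\dots,T_M$ from $T_{i+k}=2T_iT_k-T_{|i-k|}$ with $|i-k|\le1$. Each round doubles the available degree and multiplies the error by at most a constant. The total error is at most $CM^C2^{-j}$. The size, including identity channels, is $O(ML)$.

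Next form the $(M+1)^K$ tensor products, multiply by the coefficients, and sum. For large $C_*$, this gives NNs $\tilde P,\tilde P'$ within $e^{-n}$ of $P,P'$ on the box. They have size $O(M^KL)$ and depth $O(L^2)$. By (2), they differ from $Z,Z'$ on the box by at most $C\epsilon$, where
$$
\epsilon=e^{-n}+\|w-\hat{\mathbb Q}\hat\nu\|_{L^1}+\|w'-\hat{\mathbb Q}\hat\nu'\|_{L^1}.
$$

**Step 3. The quotient.** Put
$$
x=\max\{\tilde P,4^{-n}\},\qquad x'=\max\{-x,\min\{\tilde P',x\}\}.
$$
Since $|Z'|\le Z$, we have $|x-Z|+|x'-Z'|\le C\epsilon$. By (13), it suffices to compute $x'/x$ within $Ce^{-n}$.

On the box, $x\le C\Lambda^K$. Scale both numbers by the same power of two to obtain $e^{-CL}\le x_0\le1$ and $|x_0'|\le x_0$. Iterate
$$
x_{i+1}=x_i(2-x_i),\qquad x_{i+1}'=x_i'(2-x_i).
$$
The quotient $x_i'/x_i$ is constant, and $1-x_i=(1-x_0)^{2^i}$. After $O(L)$ steps, therefore, $|x_i'-x'/x|\le e^{-n}$.

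The exact iterates stay in $[-1,1]^2$, and the iteration map is Lipschitz on $[-2,2]^2$. Approximate products thus cause a total error of at most $e^{CL}2^{-j}$, which is at most $e^{-n}$ for large $C_*$. This stage has size and depth $O(L^2)$, and $L^2\le(\Lambda+n)^KL$. Clipping the output to $[-1,1]$ completes the construction. $\square$
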